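# Extremum Seeking at Flat Minima under Measurement Noise: The Exact Loss Exponent for Analytic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much extremum seeking can gain from high-order derivatives when the measurements contain additive white noise. We consider nonconstant real-analytic costs on a cube whose minimizers lie in its interior. Let $m$ be the largest order of vanishing of the excess cost at a minimizer. We construct a single controller with memory whose accumulated loss up to time $T$ is at most $T^{2/(m+2)}$, up to logarithmic factors that depend on the cost. The controller does not know $m$, and the minimizers need not be isolated. Conversely, for static plants, every controller almost surely incurs this loss, up to logarithmic factors, on almost every small translate of the cost. Thus a minimum with zero Hessian is asymptotically cheaper to seek than a quadratic one. We also find the price of requiring a uniform guarantee, which is sharp for costs comparable to sums of squares, and the minimax loss for finitely smooth, polynomial-like costs of known degree.

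## I. Introduction

Consider a plant whose input is tuned from noisy measurements:
$$
\dot x=u,\qquad dY=\big(J(x)+\nu(t)\big)\,dt+\sigma\,dW. \tag{1}
$$
Here $x\in D=[-1,1]^n$ is the tuned input, $J$ is an unknown steady-state cost, $\nu$ is the transient of the plant, $W$ is a standard Wiener process, and $\sigma>0$. The plant is called static if $\nu=0$. An extremum seeking (ES) controller observes $Y$ and tries to operate the plant at $J^*=\min_DJ$. We measure its performance by the accumulated loss, or regret,
$$
R_T(J)=\int_0^T\big(J(x(t))-J^*\big)\,dt. \tag{2}
$$

Classical ES [1] and first-order Lie bracket ES [2], [3] imitate a gradient flow. This flow converges only polynomially if $J-J^*\sim\|x-x^*\|^m$ with $m>2$. Building on high-order averaging [4], Grushkovskaya and Eisa [5] recovered practical exponential stability for scalar costs by imitating $\dot x=-J^{(m-1)}(x)$ instead. Later papers treat multivariable costs under sign conditions on high derivatives [6], combinations of several bracket orders [7], and a discrete-time scheme that estimates the degree [8]. The accompanying increase in oscillations is pointed out in [5], [7].

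Noisy minimization has been studied since [9]. Higher smoothness is known to improve the final estimate of a nondegenerate minimizer [10], [11]. For the accumulated loss, however, the benchmark is $\sqrt T$. This order is unavoidable for quadratic costs [12]. Up to logarithms, it is attained for convex costs [13] and for scalar unimodal costs with any power-like growth [14]. These bounds do not distinguish flat minima from quadratic ones.

**Motivation & contributions.** The question behind [5]–[8] is how much high-order information can improve ES at a flat minimum. A noise-free decay rate cannot settle it, since a change of time scale multiplies that rate by any constant. The loss (2) under noise charges both for slow convergence and for the dither. For this criterion we give an exact answer.

1. One controller achieves the loss $T^{2/(m+2)}$, up to cost-dependent logarithmic factors, for every nonconstant analytic cost with interior minimizers (Theorem 1). Here $m$ is the largest order of vanishing of $J-J^*$ at a minimizer. Contracting plant dynamics, local minima and curved valleys are allowed.
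2. For static plants, no controller has a smaller exponent on a set of small translates of $J$ of positive measure. This holds even if the shape of $J$ is known (Theorem 2).
3. For static plants, the exponent $\max\{2/(m+2),1-\beta\}$ can be achieved together with a uniform guarantee $T^{\beta+o(1)}$, where $1/2\le\beta<1$. This is sharp when $J-J^*$ is comparable to a sum of squares of analytic functions (Theorem 3).
4. For static plants and $C^s$ costs with $J-J^*\sim\|x-x^*\|^m$, where $m$ and $s>m$ are known, the minimax exponent is $(2s-m)/((m+2)s-m^2)$ (Theorem 4).

For instance, the exponent at an analytic quartic minimum is $1/3$. To our knowledge, these exponents are new for $m>2$.

Several ingredients are borrowed. The use of a high derivative in place of the gradient comes from [5]. Lemma 2 adapts the maximal-rank argument for differential rings in [15] and is related to deflation [16]. Searching through a countable list of designs is a device from adaptive control [17]. Lower bounds for almost every parameter are modelled on [18].

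## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm and the induced norms of matrices and tensors, and $B_\rho(y)$ for an open ball. For a smooth function $g$, put $\|g\|_d=\max_{|\alpha|\le d}\max_D|\partial^\alpha g|$.

The space $\mathcal P_K$ consists of the polynomials of degree at most $K$ in each variable. Its Chebyshev basis is
$$
\psi_\alpha(x)=\prod_{i=1}^n\cos(\alpha_i\arccos x_i),\qquad \alpha\in\{0,\dots,K\}^n.
$$
Markov's inequality for polynomials gives $\|\psi_\alpha\|_d\le K^{2d}$.

A *bounded family* is a set of real functions on $D$ that extend holomorphically, with a common bound, to a common complex neighborhood of $D$. For such a function, the Fourier coefficients of $J(\cos\phi_1,\dots,\cos\phi_n)$ decay geometrically. Truncation gives $P_K\in\mathcal P_K$ with
$$
\|J-P_K\|_d\le C_d\,e^{-cK}, \tag{3}
$$
uniformly over the family.

Positive constants $c,C$ may change from line to line and never depend on time. Ties in minimizations and maximizations are broken lexicographically.

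### B. Problem statement

A *controller* is any progressively measurable rule that assigns $x(t)\in D$ to the record $Y|_{[0,t]}$ and an independent random seed. For a static plant and a continuous $J$, Girsanov's theorem [19] gives a unique closed-loop law $\mathbb P_J$. Our lower bounds allow arbitrarily fast inputs. The controllers that we construct satisfy $\|u\|\le1$ and may start anywhere in $D$.

**Assumption 1.** The function $J$ is real analytic near $D$ and nonconstant on $D$. The set $X^*=\arg\min_DJ$ lies in the interior of $D$.

The *order* of $p\in X^*$ is the least $j\ge1$ with $\nabla^jJ(p)\ne0$. It is finite and even. It is also upper semicontinuous in $p$, so it has a maximum on the compact set $X^*$. We call this maximum the *degree* $m$ of $J$. We denote by $Z$ the set of minimizers of order $m$.

**Assumption 2.** There is a constant $M$, unknown to the controller, such that
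$$
\int_0^t|\nu|\,ds\le M\Big(1+\int_0^t\|\dot x\|\,ds\Big)\quad\text{for all }t\ge0.
$$

This covers plants $\dot\xi=f(\xi,x)$ that are uniformly contracting in a fixed norm and have a Lipschitz equilibrium map and a Lipschitz output. Indeed, the distance $w$ from $\xi$ to the current equilibrium then satisfies $\dot w\le-cw+C\|\dot x\|$, and $|\nu|\le Cw$.

### C. Dithers and demodulation

Let $K\ge1$ and $q=2K+1$. A *sweep* of order $K$ and duration $\tau$ is the input
$$
x_i(t)=\cos\big(2\pi q^{i-1}t/\tau\big),\qquad i=1,\dots,n,
$$
where $t\in[0,\tau]$ is counted from the start of the sweep. It begins and ends at $(1,\dots,1)$, and its length is at most $2\pi\sqrt n\,q^{n-1}$. Demodulation produces the estimate
$$
\hat J=\sum_\alpha\hat c_\alpha\psi_\alpha,\qquad 
\hat c_\alpha=\frac{\omega_\alpha}{\tau}\int_0^\tau\psi_\alpha(x(t))\,dY,
$$
where $\omega_\alpha=2^{\#\{i:\,\alpha_i>0\}}$.

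**Lemma 1.** *For every continuous $J$, every $P\in\mathcal P_K$ and every $d\ge0$,*
$$
\|\hat J-P\|_d\le 2^n(K+1)^nK^{2d}\Big(\|J-P\|_0+\frac1\tau\int_0^\tau|\nu|\,dt+\frac{\sigma}{\sqrt\tau}\max_\alpha|\zeta_\alpha|\Big).
$$
*Here each $\zeta_\alpha$ is standard normal, conditionally on the past at the start of the sweep.*

*Proof.* Along the sweep, $\psi_\alpha\psi_{\alpha'}$ is a combination of harmonics with indices $\sum_i\gamma_iq^{i-1}$, where $|\gamma_i|\le2K<q$. Successive reduction modulo $q$ shows that such an index vanishes only if $\gamma=0$. The time average of $\psi_\alpha\psi_{\alpha'}$ therefore equals its average over $n$ independent phases, which is $\delta_{\alpha\alpha'}/\omega_\alpha$. Hence the $\alpha$-th coefficient of $\hat J-P$ is
$$
\frac{\omega_\alpha}\tau\int_0^\tau\psi_\alpha\,(J-P+\nu)\,dt+\sigma\sqrt{\frac{\omega_\alpha}\tau}\,\zeta_\alpha,
\qquad
\zeta_\alpha=\sqrt{\frac{\omega_\alpha}\tau}\int_0^\tau\psi_\alpha\,dW .
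$$
It remains to multiply by $\|\psi_\alpha\|_d\le K^{2d}$ and sum over $\alpha$. ∎

### D. Main idea

Suppose that $n=1$ and $J-J^*\sim|x-x^*|^m$. The derivative $J^{(m-1)}$ has a simple zero at $x^*$. In [5], this makes the Lie bracket system exponentially stable. It also makes the zero insensitive to noise: a sweep of duration $\tau$ locates it with error about $\tau^{-1/2}$. The zero of the estimated gradient, in contrast, has error about $\tau^{-1/(2m-2)}$.

Once the dither is switched off, flatness helps, since a position error is charged only to the power $m$. The total loss is roughly
$$
\tau+T\tau^{-m/2},
$$
and the two terms balance at $\tau=T^{2/(m+2)}$.

Three difficulties separate this heuristic from a theorem. In several variables, the derivatives of order $m-1$ need not define a simple zero. The controller does not know which derivatives to use. Finally, a strategy that mixes probing and resting adaptively might do better. Sections III-A, III-B and III-C address these points in turn.

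## III. Main results

### A. A nondegenerate equation for a degenerate minimum

By a *differential polynomial* we mean a polynomial with rational coefficients in $x_1,\dots,x_n$ and finitely many derivatives $\partial^\alpha g$ with $|\alpha|\ge1$.

A *candidate* is a pair $(F,B)$. Here $F$ is an $n$-tuple of differential polynomials, and $B=\overline{B_\rho(y^0)}\subset\operatorname{int}D$ has rational center and radius. There are countably many candidates. We write $F[g]$ for the vector field obtained by substituting $g$ into $F$. The candidate is *regular for $g$* if
$$
\max_B\Big\|\frac{\partial F[g]}{\partial x}-I\Big\|\le\frac12,\qquad \|F[g](y^0)\|\le\frac\rho2. \tag{4}
$$

In this case $x\mapsto x-F[g](x)$ is a contraction of $B$ into itself. Thus $F[g]$ has a unique zero $z(g)$ in $B$, and $\|F[g](x)\|\ge\frac12\|x-z(g)\|$ on $B$. This zero is exponentially stable for $\dot x=-F[g](x)$, a flow that generalizes the Lie bracket system of [5].

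Suppose that $(F,B)$ is regular for $J$ and that $\hat x$ minimizes $\|F[g]\|$ over $B$. Comparing $\hat x$ with $z(J)$ gives
$$
\|\hat x-z(J)\|\le4\max_B\|F[g]-F[J]\|\le C\|g-J\|_d \tag{5}
$$
whenever $\|g-J\|_d\le1$. Here $d$ depends on $F$, and $C$ depends on $F$ and $J$.

**Lemma 2.** *Under Assumption 1, there is a candidate for which both inequalities in (4) hold strictly with $g=J$, and $z(J)\in Z$.*

*Proof.* Let $\mathcal R$ be the ring of functions obtained by substituting $J$ into differential polynomials. It is closed under differentiation. For $p\in Z$, put
$$
I_p=\{f\in\mathcal R:f(p)=0\},\qquad r(p)=\dim\operatorname{span}\{\nabla f(p):f\in I_p\}.
$$
Choose $p\in Z$ with the largest value $r=r(p)$, and choose $f_1,\dots,f_r\in I_p$ with independent gradients at $p$. We claim that $r=n$.

Suppose that $r<n$. After renumbering the coordinates, $\Delta=\det(\partial_jf_i)_{i,j\le r}$ is nonzero at $p$. Near $p$, the equations $f_1=\dots=f_r=0$ define an analytic graph $\mathcal M\subset\operatorname{int}D$ over a ball in the variables $x_{r+1},\dots,x_n$. We may assume that $\Delta\ne0$ on $\mathcal M$. For $l>r$, define a vector field $X_l$ by
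$$
X_lf=\det\frac{\partial(f_1,\dots,f_r,f)}{\partial(x_1,\dots,x_r,x_l)} .
$$
It maps $\mathcal R$ into itself and annihilates $f_1,\dots,f_r$. It is therefore tangent to $\mathcal M$, and in the graph coordinates it equals $\Delta\,\partial/\partial x_l$.

If $f\in I_p$, then $\nabla f(p)$ is a combination of the $\nabla f_i(p)$, so $X_lf(p)=0$. Thus $X_lI_p\subset I_p$. All iterated derivatives of $f\in I_p$ along the fields $X_l$ consequently vanish at $p$. Since $\Delta(p)\neq0$, the Taylor series of $f|_{\mathcal M}$ at $p$ is zero. By analyticity, $f=0$ on $\mathcal M$.

Apply this to $f=\partial^\alpha J$ with $1\le|\alpha|<m$. In particular, $\nabla J=0$ on the connected set $\mathcal M$, so $J=J^*$ there. Every point of $\mathcal M$ is then a minimizer of order at least $m$, and hence $\mathcal M\subset Z$.

Take $p'\in\mathcal M$ with rational last coordinate $p_n'$. The functions $f_1,\dots,f_r$ and $x_n-p_n'$ belong to $I_{p'}$ and have independent gradients at $p'$. This contradicts the maximality of $r$ and proves the claim.

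Multiply $(f_1,\dots,f_n)^\top$ by a rational matrix close to the inverse of its Jacobian at $p$. We obtain $F$ such that $F[J](p)=0$ and $\|\partial F[J]/\partial x-I\|\le1/4$ on a ball $B_{2\rho}(p)\subset\operatorname{int}D$ with rational $\rho$. Choose a rational $y^0$ with $\|y^0-p\|\le\rho/5$. Then $\|F[J](y^0)\|\le\rho/4$, so $(F,\overline{B_\rho(y^0)})$ is the required candidate. ∎

### B. Analytic cost functions with unknown degree

To recognize minimizers of high order, define
$$
\Phi_\mu[g](x)=g(x)-\min_Dg+\sum_{1\le|\alpha|<\mu}|\partial^\alpha g(x)|.
$$
These functions are nonnegative and increase with $\mu$. The zero set of $\Phi_m[J]$ is $Z$, while $\Phi_{m+1}[J]$ has no zeros in $D$.

Fix an enumeration of all candidates. The controller rests until time $2^{k_0}$. In each *epoch* $[2^k,2^{k+1})$ with $k\ge k_0$, it uses sweeps of order $K=k^2$ and acts as follows.

- **S1)** Move to $(1,\dots,1)$ at unit speed. Perform a sweep of duration $e^{\sqrt k}$, and call its estimate $\tilde J_k$.
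- **S2)** Let $\mu_k$ be the largest $\mu\in\{2,\dots,k\}$ with $\min_D\Phi_\mu[\tilde J_k]\le1/k$. If there is none, put $\mu_k=2$.
- **S3)** Among the first $k$ candidates, select the first $(F,B)$ that is regular for $\tilde J_k$ and satisfies $\Phi_{\mu_k}[\tilde J_k](z(\tilde J_k))\le1/k$. If there is none, select the first candidate.
- **S4)** Perform a sweep of duration $\tau_k=\max\{e^{\sqrt k},2^{2k/(\mu_k+2)}\}$, and call its estimate $\hat J_k$.
- **S5)** Move at unit speed to a minimizer $\hat x_k$ of $\|F[\hat J_k]\|$ over $B$. Rest there until the epoch ends.

We choose $k_0=k_0(n)$ so large that these steps fit into each epoch and that $\|u\|\le1$ during the sweeps. The controller thus depends only on $n$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $m$ be the degree of $J$. There is a constant $C$, depending on $J$, $M$ and $\sigma$, such that the controller S1)–S5) ensures*
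$$
\mathbb E\,R_T(J)\le C\,T^{2/(m+2)}(\ln T)^C\qquad\text{for all }T\ge3.
$$
*Almost surely, $R_T(J)$ itself satisfies this bound for all sufficiently large $T$.*

*Proof.* *Step 1: accuracy of the sweeps.* Let $G_k$ be the event that $|\zeta_\alpha|\le k$ for all $\alpha$ in both sweeps of epoch $k$. Then
$$
\mathbb P(G_k^c)\le4(k^2+1)^ne^{-k^2/2}. \tag{6}
$$
The input path up to the end of epoch $k$ has length at most $Ck^{2n}$. By Assumption 2, a bound of the same form holds for $\int|\nu|\,dt$. Both sweep durations lie in $[1,2^k]$. Hence Lemma 1 and (3) give, on $G_k$ and for each fixed $d$,
$$
\|\tilde J_k-J\|_d\le k^{C_d}e^{-\sqrt k/2}=o(1/k),\qquad 
\|\hat J_k-J\|_d\le k^{C_d}\tau_k^{-1/2}. \tag{7}
$$
In Steps 2 and 3 we work on $G_k$, and "large $k$" refers to a deterministic threshold.

*Step 2: the degree is identified.* By (7), $\min_D\Phi_m[\tilde J_k]=o(1/k)$, while $\min_D\Phi_{m+1}[\tilde J_k]\ge c>0$ for large $k$. Monotonicity in $\mu$ gives $\mu_k=m$. Consequently $\tau_k=2^{2k/(m+2)}$ for large $k$.

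*Step 3: a valid candidate is selected.* Call a candidate *valid* if it is regular for $J$ and $z(J)\in Z$. Let $j^*$ be the index of the candidate from Lemma 2. For large $k$ it is regular for $\tilde J_k$, because its inequalities (4) are strict for $J$. The function $\Phi_m[J]$ is Lipschitz, so (5) and (7) give
$$
\Phi_m[\tilde J_k](z(\tilde J_k))=o(1/k).
$$
Thus the candidate $j^*$ passes the test in S3).

Now consider an invalid candidate with index below $j^*$. If it violates (4) for $J$, then it also violates (4) for $\tilde J_k$ when $k$ is large. Otherwise it is regular for $J$, and $\Phi_m[J](z(J))>0$. By (5) and (7), it then fails the test for large $k$. There are only finitely many such candidates. Hence, for large $k$, the selected candidate is valid and has index at most $j^*$.

*Step 4: the loss.* On $G_k$ and for large $k$, estimates (5) and (7) give a point $p\in Z$ with $\|\hat x_k-p\|\le k^C\tau_k^{-1/2}$. The derivatives of $J$ of orders $1,\dots,m-1$ vanish at $p$. Taylor's formula yields
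$$
J(\hat x_k)-J^*\le k^C\tau_k^{-m/2}=k^C\,2^{-km/(m+2)}. \tag{8}
$$
The sweeps and transfers cost at most $C\tau_k$, and resting costs at most $2^k$ times (8). The loss in the epoch is therefore at most $k^C2^{2k/(m+2)}$.

On $G_k^c$, the loss in the epoch is at most $C2^k$. By (6), these losses have a finite expected sum, and almost surely only finitely many events $G_k^c$ occur. Summation over $k\le\log_2T$ proves both statements. ∎

**Remark 1.** By Step 1, the accumulated excess of the true output $J+\nu$ differs from (2) by $O((\ln T)^{2n})$. Theorem 1 therefore applies to it as well. The dither keeps its full amplitude, but the fraction of time during which it is active tends to zero. The controller has growing memory, and we make no claim about its computational efficiency.

### C. A lower bound for all controllers

From now on the plant is static. The next lemma says that a controller with small loss learns little about certain alternative costs.

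**Lemma 3.** *Let $J$ and $J'$ be continuous, and let $(J-J')^2\le\eta\,(J-J^*)$ on $D$. For any controller and any $\Lambda>0$, the event $A=\{R_T(J)\le\Lambda\}$ satisfies*
$$
\mathbb P_J(A)\le\exp\Big(\frac{\eta\Lambda}{2\sigma^2}\Big)\,\mathbb P_{J'}(A)^{1/2}.
$$

*Proof.* By Girsanov's theorem, $d\mathbb P_J/d\mathbb P_{J'}=e^{N-V/2}$ on $[0,T]$. Here $N$ is the terminal value of a continuous $\mathbb P_{J'}$-martingale with quadratic variation
$$
V=\sigma^{-2}\int_0^T(J-J')^2(x(t))\,dt.
$$
On $A$ we have $V\le\eta\Lambda/\sigma^2$. Write the density as $e^{V/2}e^{N-V}$ and apply the Cauchy–Schwarz inequality, using $\mathbb E_{J'}e^{2N-2V}\le1$. ∎

Put $J_\theta(x)=J(x-\theta)$. For small $\theta$, this cost satisfies Assumption 1 and has the same degree and minimal value as $J$.

**Theorem 2.** *Let $J$ satisfy Assumption 1 and have degree $m$, and let the plant be static. There are a cube $\Theta=[-\delta,\delta]^n$ and a constant $C$ such that, for every controller, every $T\ge1$ and every $\kappa\in[T^{-2/(m+2)},1]$,*
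$$
\frac1{\operatorname{vol}\Theta}\int_\Theta\mathbb P_{J_\theta}\big(R_T(J_\theta)\le\kappa\,T^{2/(m+2)}\big)\,d\theta\le C\kappa^{1/4}. \tag{9}
$$
*Consequently, for every controller and almost every $\theta\in\Theta$, almost surely*
$$
R_T(J_\theta)\ge T^{2/(m+2)}(\ln T)^{-6}\quad\text{for all sufficiently large }T.
$$

*Proof.* Subtracting a constant, we may assume that $J^*=0$. Choose $\delta\le1/2$ so small that $J$ is analytic near $D'=D+\Theta$, $J>0$ on $D'\setminus\operatorname{int}D$, and $X^*+\Theta\subset\operatorname{int}D$.

*Step 1: $\sqrt J$ is Lipschitz on $D'$.* Let $H>0$ bound the Hessian of $J$ on $D'$. For $y$ near $X^*$,
$$
0\le J\big(y-\nabla J(y)/H\big)\le J(y)-\|\nabla J(y)\|^2/(2H).
$$
Away from $X^*$, the function $J$ has a positive lower bound. Hence $\|\nabla J\|^2\le CJ$ on the convex set $D'$, which gives the assertion.

*Step 2: sublevel sets are thin.* We claim that every cube $Q'\subset D'$ of side $h$ satisfies
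$$
\operatorname{vol}\{y\in Q':J(y)\le\varepsilon\}\le C\varepsilon^{1/m}h^{n-1}\qquad\text{for all }\varepsilon>0. \tag{10}
$$
We use the standard sublevel estimate [20]: if $|f^{(j)}|\ge c$ on an interval, then the set $\{|f|\le\varepsilon\}$ in that interval has length at most $C_j(\varepsilon/c)^{1/j}$.

Cover $X^*$ by finitely many open balls in $D'$ such that, on each ball, $|\partial_v^jJ|\ge c$ for some unit vector $v$ and some $j\le m$. For small $\varepsilon$, these balls contain $\{J\le\varepsilon\}\cap D'$. In each ball, apply the sublevel estimate on the lines parallel to $v$. The projection of $Q'$ along $v$ has measure at most $Ch^{n-1}$, so Fubini's theorem gives (10). For the remaining $\varepsilon$, the bound holds after enlarging $C$.

*Step 3: a common reference cost.* Put $\Lambda=\kappa T^{2/(m+2)}\ge1$. Divide $\Theta$ into equal cubes of side $h=2\delta/\lceil\sqrt\Lambda\,\rceil$, so that $\delta\Lambda^{-1/2}\le h\le\Lambda^{-1/2}$. For one such cube $Q$, define
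$$
J_Q(x)=\min_{\theta\in Q}J_\theta(x).
$$
By Step 1, every $\theta\in Q$ satisfies
$$
0\le J_\theta-J_Q\le2\sqrt{J_\theta}\,\big(\sqrt{J_\theta}-\sqrt{J_Q}\big)\le Ch\sqrt{J_\theta}.
$$
Let $A_\theta=\{R_T(J_\theta)\le\Lambda\}$. Since $h^2\Lambda\le1$, Lemma 3 gives
$$
\mathbb P_{J_\theta}(A_\theta)\le C\,\mathbb P_{J_Q}(A_\theta)^{1/2}. \tag{11}
$$

*Step 4: one path cannot suit many translates.* Fix any input path. If $R_T(J_\theta)\le\Lambda$, then $J(x(t)-\theta)\le2\Lambda/T$ during at least half of $[0,T]$. By Fubini's theorem and (10),
$$
\begin{aligned}
\operatorname{vol}\{\theta\in Q:R_T(J_\theta)\le\Lambda\}
&\le\frac2T\int_0^T\operatorname{vol}\{\theta\in Q:J(x(t)-\theta)\le2\Lambda/T\}\,dt\\
&\le C(\Lambda/T)^{1/m}h^{n-1}.
\end{aligned}
$$
The law $\mathbb P_{J_Q}$ does not depend on $\theta\in Q$. Taking expectations under it, we obtain
$$
h^{-n}\int_Q\mathbb P_{J_Q}(A_\theta)\,d\theta\le C(\Lambda/T)^{1/m}\Lambda^{1/2}=C\kappa^{(m+2)/(2m)}\le C\kappa^{1/2}.
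$$
Combine this with (11) and Jensen's inequality, and sum over the cubes. This proves (9).

Finally, take $T=2^k$ and $\kappa=k^{-5}$ for large $k$. The right-hand sides of (9) are then summable. By the Borel–Cantelli lemma, for almost every $\theta$, almost surely
$$
R_{2^k}(J_\theta)>k^{-5}\,2^{2k/(m+2)}
$$
for all large $k$. Since $R_T$ is nondecreasing in $T$, the last statement follows. ∎

**Remark 2.** By Theorems 1 and 2, the controller S1)–S5) satisfies
$$
\lim_{T\to\infty}\frac{\ln R_T(J_\theta)}{\ln T}=\frac2{m+2}
$$
almost surely, for almost every $\theta\in\Theta$. An exceptional set of translates must be allowed in Theorem 2, because a controller that never moves may happen to rest at a minimizer.

### D. The price of a uniform guarantee

The constants in Theorem 1 depend on $J$, and a cost that is only nearly flat may be treated as flat for a long time. We now quantify this effect.

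Call a controller *$\beta$-robust* if
$$
\sup_{J\in\mathcal B}\mathbb E_JR_T(J)\le T^{\beta+o(1)}
$$
for every bounded family $\mathcal B$. Theorem 2 with $m=2$ rules out $\beta<1/2$.

Part (a) of the next theorem uses phased elimination from the theory of linear bandits [21]. Part (b) is a superefficiency bound in the spirit of [22].

**Theorem 3.** *Let the plant be static, and let $\beta\in[1/2,1)$.*

*(a) There is a $\beta$-robust controller such that every $J$ satisfying Assumption 1, of degree $m$, has*
$$
\mathbb E_JR_T(J)\le T^{\max\{2/(m+2),\,1-\beta\}+o(1)}.
$$

*(b) Let $J$ satisfy Assumption 1. Suppose that there are finitely many functions $f_i$, analytic near $D$, and a constant $C_0$ such that*
$$
\max_if_i^2\le J-J^*\le C_0\max_if_i^2\quad\text{on }D. \tag{12}
$$
*Then every $\beta$-robust controller has $\mathbb E_JR_T(J)\ge T^{1-\beta-o(1)}$.*

*Proof.* (a) In epoch $k$, compute $\hat x_k$ as before, and insert the following rounds before resting. The procedure is cut off if the epoch ends, which can only reduce the loss in that epoch.

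Put $\ell=\lceil(1-\beta)k\rceil$ and $S_0=D$. In round $l=0,\dots,\ell$, consider the restrictions of $\mathcal P_K$ to the compact set $S_l$. They form a space of dimension $N\le(K+1)^n$. Choose $N$ nodes in $S_l$ that maximize the modulus of the interpolation determinant. By Cramer's rule, the corresponding Lagrange functions are bounded by $1$ on $S_l$.

Rest at each node for time $4^le^{\sqrt k}$, and let $Q_l$ interpolate the averaged measurements. Put
$$
S_{l+1}=\big\{x\in S_l:\ Q_l(x)\le\min\nolimits_{S_l}Q_l+3\cdot2^{-l}\big\}.
$$
After the last round, rest at $\hat x_k$ if it belongs to $S_{\ell+1}$. Otherwise rest at the lexicographically first point of $S_{\ell+1}$.

Outside an event of probability at most $k^Ce^{-k^2/2}$, all averaging errors are at most $k$ standard deviations. As before, the exceptional events add only a bounded amount to the expected loss. Outside them, (3) gives
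$$
\max_{S_l}|Q_l-J|\le(N+1)Ce^{-ck^2}+N\sigma k\,2^{-l}e^{-\sqrt k/2}\le2^{-l}
$$
for large $k$, uniformly over a bounded family.

It follows that every point with $J-J^*\le2^{-\ell}$ survives all rounds. In particular, the minimizers survive, and so $J-J^*\le5\cdot2^{-l}$ on $S_{l+1}$. Round $l$, including transfers, therefore costs at most $CN2^le^{\sqrt k}$.

All rounds together cost at most $2^{(1-\beta)k+o(k)}$. The final rest costs at most $C2^{\beta k}$, and the two sweeps cost at most $C2^{k/2}$. The controller is thus $\beta$-robust. This also proves the remaining bound in (a) when $\beta=1/2$.

Let $\beta>1/2$, and let $J$ satisfy Assumption 1. On $G_k$ and for large $k$, the right-hand side of (8) is below $2^{-\ell}$, because $m/(m+2)\ge1/2>1-\beta$. So $\hat x_k$ survives. The loss is then at most the bound of Theorem 1 plus the cost of the rounds, which proves (a).

(b) Assume that $J^*=0$. Put $\Lambda=\max\{\mathbb E_JR_T(J),\Lambda_0\}$ and $\varepsilon=\Lambda^{-1/2}$, where $\Lambda_0\ge1$ is a large constant.

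By continuity, there is a point $y\in D$ with $\max_i|f_i(y)|=\varepsilon/(2C_0)$. Choose $f=\pm f_i$ with $f(y)=\varepsilon/(2C_0)$, and let $J'=J-\varepsilon f$. All costs obtained in this way lie in one bounded family. By (12),
$$
\min_DJ'\le J'(y)\le-\frac1{4C_0\Lambda},\qquad (J-J')^2\le \frac J\Lambda.
$$

The event $A=\{R_T(J)\le2\Lambda\}$ has $\mathbb P_J(A)\ge1/2$. Lemma 3 gives $\mathbb P_{J'}(A)\ge\frac14e^{-2/\sigma^2}$. On $A$, the Cauchy–Schwarz inequality yields
$$
R_T(J')\ge\frac T{4C_0\Lambda}-\varepsilon\int_0^T\sqrt{J(x(t))}\,dt\ge\frac T{4C_0\Lambda}-\sqrt{2T}.
$$
Hence either $\Lambda\ge c\sqrt T$ or $\mathbb E_{J'}R_T(J')\ge cT/\Lambda$. For a $\beta$-robust controller, each alternative implies $\Lambda\ge T^{1-\beta-o(1)}$. This tends to infinity, so $\Lambda=\mathbb E_JR_T(J)$ for large $T$. ∎

**Remark 3.** Condition (12) holds if $J-J^*$ is comparable to a sum of squares of analytic functions. This includes the polynomial-like costs $J-J^*\sim\|x-x^*\|^m$. For almost every small translate of such a cost, Theorems 2 and 3 show that the best exponent of a $\beta$-robust controller is exactly $\max\{2/(m+2),1-\beta\}$. In particular, a controller with the optimal uniform guarantee $\beta=1/2$ cannot improve its exponent at these flat minima.

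### E. Polynomial-like cost functions of finite smoothness

If the degree is known, the improvement over $\sqrt T$ is uniform and does not require analyticity.

Fix an even $m\ge2$ and an integer $s>m$, and put $J_0(x)=\|x\|^m$. Fix also constants $0<\lambda_1<1<\lambda_2$ and $L>\|J_0\|_s$.

**Assumption 3.** The function $J\in C^s(D)$ satisfies $\|J\|_s\le L$, and there is an $x^*\in\frac12D$ such that
$$
\lambda_1\|x-x^*\|^m\le J(x)-J^*\le\lambda_2\|x-x^*\|^m\quad\text{on }D.
$$

**Theorem 4.** *Let the plant be static, and put*
$$
\gamma=\frac{2s-m}{(m+2)s-m^2}.
$$
*There are $c,C>0$ such that, for all sufficiently large $T$,*
$$
cT^\gamma\le\inf\ \sup_J\ \mathbb E_JR_T(J)\le CT^\gamma .
$$
*The supremum is over the costs satisfying Assumption 3. The infimum is over all controllers, which may use $T$ and the constants of the class.*

*Proof.* Put $a=T^{-1/((m+2)s-m^2)}$ and $\Lambda=T^\gamma$. Then
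$$
\Lambda=a^{m-2s}=Ta^{m(s-m+1)}. \tag{13}
$$

*Upper bound.* We first localize the minimizer and then fit a polynomial, as is done in [23] for nondegenerate extrema.

Start with $z=0$ and $b=1/2$, so that $x^*\in z+bD$. Fix $c_1>0$ with $\lambda_2c_1^m\le\lambda_12^{-m-1}$. While $b>a$, take a $c_1b$-net of $(z+bD)\cap\frac12D$ with at most $C$ points. Rest at each point for time $b^{-2m}\ln^3T$. Replace $z$ by the point with the lowest averaged measurement, and halve $b$.

With probability $1-o(1/T)$, every averaging error is at most $\sigma b^m/\sqrt{\ln T}$. The complementary event contributes $o(1)$ to the expected loss, so we disregard it. For large $T$, the point selected in a round of size $b$ satisfies
$$
\lambda_1\|z-x^*\|^m\le\lambda_2(c_1b)^m+2\sigma b^m/\sqrt{\ln T}\le\lambda_1(b/2)^m.
$$
Thus the inclusion $x^*\in z+bD$ is preserved. Since $s\ge m+1$, the total loss of this stage is at most $Ca^{-m}\ln^3T\le C\Lambda$.

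Now $x^*\in z+aD\subset D$. Perform one sweep of order $s$ and duration $a^{-2s}$ in the variable $\xi=(x-z)/a$. It costs at most $Ca^{m-2s}=C\Lambda$. Let $\hat g$ be the resulting estimate of $g(\xi)=J(z+a\xi)$. Let $P$ be the Taylor polynomial of $g$ of degree $s-1$ at $\xi^*=(x^*-z)/a$. Since $\|g-P\|_0\le Ca^s$, Lemma 1 gives
$$
\|\hat g-P\|_{m-1}\le Ca^s\big(1+\max_\alpha|\zeta_\alpha|\big).
$$

By Assumption 3, the derivatives of $J$ of orders $1,\dots,m-1$ vanish at $x^*$. Moreover, $\nabla^mJ(x^*)[v,\dots,v]\ge m!\lambda_1$ for all unit vectors $v$. Consequently $\nabla^{m-1}P(\xi^*)=0$, and
$$
\|\nabla^{m-1}P(\xi)\|\ge(m!\lambda_1-Ca)\,a^m\|\xi-\xi^*\|\quad\text{on }D.
$$
Let $\hat\xi$ minimize $\|\nabla^{m-1}\hat g\|$ over $D$, and rest at $\hat x=z+a\hat\xi$. The last two estimates imply
$$
\|\hat x-x^*\|\le Ca^{s-m+1}\big(1+\max_\alpha|\zeta_\alpha|\big).
$$
By (13), the expected loss while resting is at most $C\Lambda$.

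*Lower bound.* Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $B_{1/2}(0)$ and supported in $B_1(0)$. Fix a unit vector $v$, and put
$$
h=c_2a^{s-m+1},\qquad J_1(x)=\|x-h\chi(x/a)v\|^m.
$$
We can write $J_1-J_0=a^mG(x/a,h/a)$, where $G$ is smooth, has compact support in its first argument, and satisfies $G(\cdot,0)=0$. Hence $\|J_1-J_0\|_s\le Ca^{m-s-1}h=Cc_2$.

On $B_{a/2}(0)$ we have $J_1=\|x-hv\|^m$. Elsewhere the ratio of these two functions is $1+O(h/a)$. For a small fixed $c_2$ and large $T$, both $J_0$ and $J_1$ therefore satisfy Assumption 3, with minimal value $0$.

Let $J'=\min\{J_0,J_1\}$. Since $|\sqrt{J_1}-\sqrt{J_0}|\le Ca^{m/2-1}h$, relation (13) gives
$$
(J_i-J')^2\le Ca^{m-2}h^2J_i\le CJ_i/\Lambda,\qquad i=0,1.
$$
Also, $J_0+J_1\ge\lambda_1(h/2)^m$ on $D$. By (13), every path thus has $R_T(J_0)+R_T(J_1)\ge c\Lambda$.

For a small fixed $\kappa$, the events $A_i=\{R_T(J_i)\le\kappa\Lambda\}$ are therefore disjoint, and one of them has $\mathbb P_{J'}(A_i)\le1/2$. After decreasing $\kappa$ if necessary, Lemma 3 yields
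$$
\mathbb P_{J_i}(A_i)\le e^{C\kappa}/\sqrt2\le4/5.
$$
Hence $\mathbb E_{J_i}R_T(J_i)\ge\kappa\Lambda/5$. ∎

**Remark 4.** For $m=2$, the exponent is $1/2$ for every $s$. For $m\ge4$, each additional derivative strictly lowers it, and $\gamma\to2/(m+2)$ as $s\to\infty$. For example, $m=4$ and $s=5,6,7$ give $3/7$, $2/5$ and $5/13$. In this class, higher smoothness reduces the loss exponent precisely when the minimum is flat.

## IV. Examples

*A quartic cost.* Take $J=(x-x^*)^4$, as in the simulation of [5], with $|x^*|<1$ and a static plant. Along $x=\cos(2\pi t/\tau)$, the third harmonic of the output has coefficient $-x^*$. This is the $1{:}3$ resonance that excites the third-order Lie bracket in [5]. The estimate $-\hat c_3$ is Gaussian with mean $x^*$ and variance $2\sigma^2/\tau$. One sweep, followed by rest at the projection of this estimate onto $D$, gives
$$
\mathbb E R_T\le\Big(\tfrac38+3(x^*)^2+(x^*)^4\Big)\tau+\frac{12\sigma^4T}{\tau^2}+O(1).
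$$
The choice $\tau=T^{1/3}$ attains the optimal exponent. By Theorem 1, not knowing the formula for $J$ costs at most logarithmic factors.

*A curved valley.* Let $J=(x_2-x_1^2)^4+x_1^{10}$. Its degree is $4$, and its leading form is $x_2^4$. The third derivatives therefore do not determine $x_1$ to first order. However, put
$$
f_1=\partial_2^3J=24(x_2-x_1^2),\qquad X=(\partial_2f_1)\,\partial_1-(\partial_1f_1)\,\partial_2.
$$
Then $f_2=X^9J=24^9\,10!\,x_1$, so $(f_1,f_2)$ has a simple zero at the minimizer, as in Lemma 2. The exponent is $1/3$. For $J=x_1^2+x_2^{10}$ it is $1/2$: at a given minimizer, the least flat direction determines the loss.

*Nonisolated minimizers.* Let $J=g_+^2g_-^2$, where $g_\pm=(x_1\pm\frac14)^2+x_2^2-\frac14$. The minimizers form two circles. Their order is $4$ at the two crossing points and $2$ elsewhere. The controller eventually rests near a crossing point in every epoch, and it attains the exponent $1/3$.

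## V. Conclusions & Future Work

We have found the optimal exponent of the accumulated loss in noisy extremum seeking for nonconstant analytic costs with interior minimizers. It equals $2/(m+2)$, so it depends on the cost through a single integer. One controller attains it without knowing that integer. For static plants, no controller improves it outside a null set of small translates. The high derivatives used in [5] thus give an advantage that remains when the noise and the cost of the dither are taken into account.

Several questions remain open. The search through candidates establishes what is achievable, and a practical design would need an efficient way to select the equation $F[J]=0$. We do not know the exact power of the logarithm, or whether Theorem 3(b) holds without condition (12). It is also unknown whether memoryless control-affine systems with time-varying dithers can attain the same exponents.
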